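# Recovery guarantees under constant cross-coherence: a dimension-free bound for the smallest singular value

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise level is unknown, error estimates for $\ell^1$-minimization in bounded orthonormal systems rest on the smallest singular value of a tall matrix with independent heavy-tailed columns. The available bound requires the cross-coherence of the $m$ columns to be at most of order $1/\ln m$. We prove that, for identically distributed columns, a small constant suffices, with no moment or small-ball assumption on their marginals. The corresponding statement for the largest singular value is false. Consequences include a robust recovery guarantee, the optimal order $1/\sqrt{\ln m}$ for the coherence that ensures well-invertibility, and stable interpolation on hyperbolic crosses from a proportional number of random nodes.

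## I. Introduction

Given measurements $\mathbf y=\mathbf A\mathbf x+\mathbf n$, with $\mathbf A\in\mathbb C^{m\times N}$, *Quadratically Constrained Basis Pursuit* (QCBP) returns
$$\hat{\mathbf x}(\eta)\in\arg\min_{\mathbf z}\|\mathbf z\|_1\quad\text{s.t.}\quad\|\mathbf A\mathbf z-\mathbf y\|_2\le\eta .\tag{1}$$
Brugiapaglia, Adcock and Archibald [1], [2] studied (1) when $\eta$ underestimates $\|\mathbf n\|_2$. They showed that the additional error is controlled by the smallest singular value of $\mathbf M=\sqrt m\,\mathbf A^*$. For random sampling in a bounded orthonormal system, the columns $\mathbf m_k$ of $\mathbf M$ are i.i.d. and isotropic, that is, $\mathbb E\,\mathbf m_k\mathbf m_k^*=\mathbf I$. In terms of the *cross-coherence* and *distortion* parameters
$$\mu=\frac1{N^2}\mathbb E\max_k\sum_{l\ne k}|\langle\mathbf m_k,\mathbf m_l\rangle|^2,\qquad \xi=\mathbb E\max_k\Big|\frac{\|\mathbf m_k\|_2^2}N-1\Big|,$$
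they extended a theorem of Vershynin [3, Theorem 5.62] to
$$\mathbb E\max_j\big|s_j(\mathbf M/\sqrt N)-1\big|\lesssim\xi+\sqrt{(1+\xi)\mu\ln m}.\tag{2}$$

Estimate (2) is informative only if $\mu\lesssim1/\ln m$. It controls both ends of the spectrum, whereas recovery uses only the lower end. This suggests a question: *do small values of $\mu$ and $\xi$ keep the smallest singular value away from zero, however large $m$ is?*

We show that they do. For i.i.d. isotropic columns (see Corollary 4),
$$\xi+\mu\le c(\varepsilon)\quad\Longrightarrow\quad\mathbb P\{s_{\min}(\mathbf M/\sqrt N)\le1-\varepsilon\}\le\varepsilon ,\tag{3}$$
where $c(\varepsilon)>0$ depends on neither the dimensions nor the distribution.

To our knowledge, no estimate of this kind was available. General bounds for Gram and kernel matrices, including the recent ones in [4], use decoupling and matrix concentration, and lose logarithms. The same is true of the bounds for random subdictionaries in [5], [6]. A Frobenius norm bound, such as the one in [7, Theorem 1], has no logarithm, but in our setting it needs $m\lesssim\sqrt N$. For tall matrices with independent *rows*, the lower end of the spectrum is known to behave better than the upper end [8], [9]. Those proofs write $\|\mathbf M\mathbf z\|_2^2$ as a sum of independent nonnegative terms, which is not possible here.

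Section II recalls two tools, Section III states the results and their applications, and Section IV proves the main theorem.

## II. Tools from compressed sensing

We write $[m]=\{1,\dots,m\}$, and $\sigma_s(\mathbf x)_1$ for the $\ell^1$-distance from $\mathbf x$ to the $s$-sparse vectors.

### A. Restricted isometries and unknown errors

The restricted isometry constant $\delta_s$ of $\mathbf A$ is the maximum of $\big|\|\mathbf A\mathbf z\|_2^2-1\big|$ over $s$-sparse unit vectors.

**Proposition 1** ([2, Theorem 1.4 and Proposition 4.1]). *If $\mathbf A$ has rank $m$ and $\delta_{2s}<4/\sqrt{41}$, then every solution of (1) satisfies*
$$\|\hat{\mathbf x}(\eta)-\mathbf x\|_2\lesssim\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+\eta+\sqrt{\frac ms}\,\frac{\max\{\|\mathbf n\|_2-\eta,0\}}{s_{\min}(\sqrt{m/N}\mathbf A^*)},$$
*with a constant depending only on $\delta_{2s}$.*

### B. Bounded orthonormal systems

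A *Bounded Orthonormal System* (BOS) with constant $K$ consists of functions $\phi_1,\dots,\phi_N$ that are orthonormal for a probability measure and bounded by $K$. Its sampling matrix is $A_{kj}=m^{-1/2}\phi_j(\tau_k)$, where the $\tau_k$ are drawn independently from that measure.

**Proposition 2** ([10, Theorem 2.3]). *There is a universal $C_0$ such that $\delta_{2s}\le1/2$ with probability at least $1-\varepsilon/2$ whenever $m\ge C_0s\mathcal L$, where*
$$\mathcal L=K^2\big(\ln^2(2sK^2)\ln(eN)+\ln(4/\varepsilon)\big).$$

## III. Robustness analysis

### A. The smallest singular value of tall random matrices

Let $X_1,X_2,\dots$ be i.i.d. unit vectors in $\mathbb C^N$, and let $G_m$ be the Gram matrix of the first $m\ge2$ of them. Put
$$\Sigma=\mathbb EX_1X_1^*,\qquad R_m=\max_{k\le m}\Big(\sum_{l\in[m]\setminus\{k\}}|\langle X_k,X_l\rangle|^2\Big)^{1/2}.$$

**Theorem 3** (Dimension-free invertibility). *For every $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$, such that*
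$$m\|\Sigma\|\le c\quad\text{and}\quad\mathbb P\{R_m>c\}\le c\tag{4}$$
*imply $\mathbb P\{\lambda_{\min}(G_m)\le1-\varepsilon\}\le\varepsilon$.*

**Corollary 4** (Heavy-tailed columns). *Implication (3) holds for every matrix with i.i.d. isotropic columns.*

*Proof.* With probability at least $1-2\xi/\varepsilon\ge1/2$, all squared column norms lie within $\varepsilon N/2$ of $N$. This settles $m=1$. For $m\ge2$, condition on this event. The normalized columns are then i.i.d., with $\|\Sigma\|\le4/N$ and $\mathbb ER_m^2\le8\mu$. Moreover, $\mathbb ER_m^2\ge(m-1)\operatorname{tr}\Sigma^2\ge(m-1)/N$, so $m\|\Sigma\|\le64\mu$. Apply Markov's inequality and Theorem 3 with $\varepsilon/2$. ∎

A simple occupancy example shows that the phenomenon is one-sided. Let $a=m/N$ and $X=(\sqrt a\,e_\tau,\ g/\sqrt N)$, where $\tau$ is uniform on $[m]$ and $g$ consists of $N-m$ independent signs. Then $\sqrt NX$ is isotropic and $\xi=0$. The most frequent value of $\tau$ occurs about $k=\ln m/\ln\ln m$ times, so $\mu\lesssim a^2k+a$ and $\mathbb E\lambda_{\max}(G_m)\gtrsim ak$. For $a\asymp k^{-2/3}$, the former tends to zero and the latter to infinity.

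### B. Recovery error estimate

**Theorem 5** (Robust recovery under constant cross-coherence). *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\mathbf A$ be the sampling matrix of a BOS, with $m=\lceil C_0s\mathcal L\rceil$ and $\xi+\mu\le c$. Then, with probability at least $1-\varepsilon$, for all $\mathbf x,\mathbf n$ and $\eta\ge0$,*
$$\|\hat{\mathbf x}(\eta)-\mathbf x\|_2\lesssim\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+\eta+\mathcal L^{1/2}\max\{\|\mathbf n\|_2-\eta,0\},$$
*with a universal constant. If $\xi=0$, the assumption on $\mu$ may be replaced by (4) for $X_k=\mathbf m_k/\sqrt N$.*

*Proof.* Corollary 4, or Theorem 3, gives $s_{\min}(\sqrt{m/N}\mathbf A^*)\ge1/2$ with probability at least $1-\varepsilon/2$. Apply Propositions 1 and 2. ∎

The restriction $m\lesssim\sqrt{N/\ln N}$ of [1] is thus replaced by a condition that can hold with $m$ proportional to $N$. Three limitations should be noted. We obtain no useful rate for $c(\varepsilon)$, so (2) remains preferable when $\mu\ln m$ is very small. We use identical distribution, which (2) does not require. Finally, the factor $\mathcal L^{1/2}$ remains.

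### C. Applications

*1) Incoherent vectors.* The conditioning bound of [6] asks for a coherence inversely proportional to the logarithm of the dictionary size, and loses another logarithm in the number of selected vectors. For the lower bound and independent sampling, much less is needed.

**Corollary 6.** *The conclusion of Theorem 3 holds, with a smaller $c$, if $m\|\Sigma\|\le c$ and*
$$\mathbb P\Big\{\max_{k\ne l}|\langle X_k,X_l\rangle|>c/\sqrt{\ln m}\Big\}\le c .$$
*The order $1/\sqrt{\ln m}$ is optimal.*

*Proof.* Given $X_k$, the variables $\min\{|\langle X_k,X_l\rangle|^2,c^2/\ln m\}$ are independent, with total mean at most $c$. By Chernoff's bound, their sum exceeds $3c$ with probability at most $m^{-1/c}$. A union bound and Theorem 3 give the first claim.

For optimality, fix $\delta,\gamma\in(0,1)$. Let $m\sim\delta N$ and $r=\lfloor c'\sqrt{\ln m}\rfloor$, with $c'=c'(\delta,\gamma)$ small. Divide the coordinates into $r$ equal blocks. Let $X$ have one entry $\pm r^{-1/2}$ in each block, with independent uniform positions and signs. Then $\Sigma=I/N$, and with high probability the coherence is at most $2/r$.

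With high probability, the first $\lfloor m^{1/3}\rfloor$ vectors have disjoint supports, and no other vector meets their union twice. The numbers of other vectors using these coordinates are, up to total variation $o(1)$, independent Poisson variables with mean $\sim\delta r$. Put $b=\lceil2r/\gamma\rceil$. All $r$ counts of a given vector reach $b$ with probability at least $e^{-C(\delta,\gamma)r^2}\ge m^{-1/4}$, so with high probability this happens for some vector. Cancel each of its entries using $b$ other vectors with coefficients $\pm1/b$. Averaged over the remaining signs, the residual has squared norm at most $r/b\le\gamma/2$. Hence $\lambda_{\min}(G_m)\le\gamma$ with probability at least $1/2-o(1)$. ∎

*2) Hyperbolic crosses.* For $N$ consecutive frequencies on the circle, $m\gg\sqrt N$ random nodes include two at distance $o(1/N)$, so the smallest singular value tends to zero. Consider instead the Fourier system on $[0,1]^d$ with frequencies in the dyadic hyperbolic cross
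$$\bigcup_{j\in\mathbb N_0^d,\ \|j\|_1\le n}\ \prod_{i=1}^d\{k\in\mathbb Z:\lfloor2^{j_i-1}\rfloor\le|k|<2^{j_i}\},\qquad N\asymp_d2^nn^{d-1}.$$

**Corollary 7.** *For every $c>0$ there are $c',d_0>0$ such that (4) holds for this system whenever $d\ge d_0$, $n\ge n_0(c,d)$ and $m\le c'N$. In particular, Theorem 5 applies up to sparsity of order $N/\mathcal L$.*

*Proof.* Here $\Sigma=I/N$. For two nodes, write their coordinatewise distances on the torus as $2^{-a_i}$, and put $u=\|a\|_1/n-1$. Let $J$ take the value $j$ with probability $2^{\|j\|_1}/N$. Summing geometric series in each dyadic block bounds the modulus $g$ of the corresponding Gram entry by
$$g\le\mathbb P\{J_i\le a_i+\log_2n\text{ for all }i\}+1/n.$$
Fix $d\ge3$ and let $n\to\infty$. Call the pair *near* if $u\ge n^{-1/2}$. Counting lattice points gives $g\le(1+o(1))u^{d-1}+1/n$, and hence $g\le2u$, for near pairs. For the other pairs it gives $g=O(1/n)$.

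If $u\le2$, half of the $a_i$ are at most $6n/d$. Since $J/n$ converges in law to a uniform point of the standard simplex, $g\le\theta_d+o(1)$ in this case. Here $\theta_d$ is the probability that $\lceil d/2\rceil$ prescribed coordinates of that point are at most $6/d$, and $\theta_d\to0$ as $d\to\infty$.

The $a_i$ are independent, with $\mathbb P\{a_i>t\}=2^{1-t}$ for $t\ge1$. Therefore $m\,\mathbb E[2^{0.9nu}1_{\rm near}]=o(1)$. The sum of $u$ over the near pairs of a fixed row thus exceeds $2$ with probability $O(2^{-1.8n})$. With high probability, near pairs contribute at most $4\theta_d+o(1)$ to every squared row norm. By Chernoff's bound, the other pairs contribute at most $3c'$. ∎

## IV. Proof of Theorem 3

We first treat a small family of vectors whose distribution very rarely produces two correlated samples (Proposition 11). A localization argument extends the conclusion to all sparse combinations in a large sample (Proposition 13). Finally, an influence estimate shows that a small eigenvalue would produce a sparse counterexample in a somewhat larger sample.

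In this section $|\cdot|$ is the Euclidean or Frobenius norm. The vectors under consideration are the columns of a matrix $X$, and $G=X^*X$, $H=G-I$. We write $\Pi_S$ for a coordinate projection and $v_S=\Pi_Sv$. Vectors and matrices indexed by subsets are padded with zeros. A random set has *density* $q$ if it contains each index independently with probability $q$. For a law $\nu$ on the unit sphere, put
$$\operatorname{col}_\rho(\nu)=\nu^{\otimes2}\{(x,x'):|\langle x,x'\rangle|>\rho\}.$$

### A. Random principal submatrices

Let $S$ have density $q$ in a finite set $J$, and let $w(S)$ be a matrix with rows $w_j$, $j\in J$. Write $w=\sum_U\chi_U\widehat w_U$ in the orthonormal $q$-biased Fourier basis [11, Chapter 8], and define
$$w^\sharp=\sum_U\chi_U\Pi_U\widehat w_U,$$
$$I_q(w)=\sum_U\#U\,|\widehat w_U|^2=q(1-q)\sum_j\mathbb E|w(S\cup j)-w(S\setminus j)|^2 .$$
Row $j$ of $w-w^\sharp$ is the average of $w_j$ over whether $j\in S$. If the rows of $w(S)$ vanish outside $S$, and $t_j(S)=w_j(S\cup j)$, then
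$$w=qt+w^\sharp,\qquad\mathbb E|t_j|^2=q^{-1}\mathbb E|w_j|^2,\qquad\mathbb E|w_j^\sharp|^2=(1-q)\mathbb E|w_j|^2.\tag{5}$$
As in the theory of sharp thresholds [12], we find small influences by varying $q$.

**Lemma 8.** *Let $W(S)=f(\Gamma_S)$, where $\Gamma_S$ is a principal submatrix of a fixed Hermitian matrix and $f\ge0$ is convex. Let $\varphi:\mathbb R\to[0,1]$ be 1-Lipschitz and vanish outside $[0,b]$. Then $w=\varphi(\ln|W|)W/|W|$, understood as zero if $W=0$, satisfies*
$$\int_0^1I_q(w)\,\frac{dq}q\le3b.$$

*Proof.* Let $S'\subset S$, and use primes for values at $S'$. Jensen's inequality, applied to each eigenvector of $\Gamma_{S'}$, gives $\operatorname{tr}WW'\ge|W'|^2$. Hence $|W|\ge|W'|$ and, if $W'\neq0$,
$$\big|W/|W|-W'/|W'|\big|^2\le2\ln(|W|/|W'|).$$
Let $h$ be $\ln|W|$ clipped to $[0,b]$. Then
$$|w-w'|^2=(\varphi-\varphi')^2+\varphi\varphi'\big|W/|W|-W'/|W'|\big|^2\le3(h-h').$$
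The Margulis–Russo formula gives $I_q(w)/q\le3\frac d{dq}\mathbb Eh$. Now integrate. ∎

### B. A lower tail estimate from rare collisions

The next lemma is in the spirit of the measure decompositions of [13]. Its proof uses the optimality condition for mixture likelihoods [14].

**Lemma 9.** *Let $0<r\le1$, $T\ge T_0(r)$ and $\operatorname{col}_{r^2/32}(\nu)\le e^{-T}$. A vector $x\sim\nu$ can be coupled with a random center $y$ so that $\mathbb P\{|y|>r\}\le2e^{-rT/64}$ and, on $\{|y|\le r\}$,*
$$\mathbb E[e^{\operatorname{Re}\langle\lambda,x-y\rangle}\mid y]\le e^{8r|\lambda|^2/T}\qquad\text{for }|\lambda|\le T/16.\tag{6}$$

*Proof.* Put $\tau=T/(16r)$ and $\psi_y(x)=\exp(\tau\operatorname{Re}\langle x,y\rangle-\tau|y|^2/2)$. By compactness, some probability measure $\pi$ on $\{|y|\le2r\}$ maximizes $\int\ln p\,d\nu$, where $p=\int\psi_y\,d\pi(y)$. Differentiating toward a point mass gives
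$$\int\psi_y/p\,d\nu\le1\qquad(|y|\le2r).\tag{7}$$
Integrating against $\pi$ shows that equality holds $\pi$-almost everywhere. Thus $(\psi_y(x)/p(x))\,d\nu(x)\,d\pi(y)$ is a coupling of $\nu$ and $\pi$. Inequality (7) at $y+\lambda/\tau$ is exactly (6).

Consider a cap $\{\operatorname{Re}\langle x,u\rangle>r/4\}$, with $|u|=1$. Two independent samples conditioned on it have mean inner product at least $r^2/16$. Their inner product therefore exceeds $r^2/32$ in modulus with probability at least $r^2/32$. So the cap has measure at most $6e^{-T/2}/r$. For $r<|y|\le2r$, splitting along the cap in direction $y$ yields
$$\int\psi_y\,d\nu\le e^{-rT/64}+6e^{-3T/8}/r\le2e^{-rT/64}.$$
Let $a=\pi\{|y|>r\}$ and $p'=\int_{|y|>r}\psi_y\,d\pi\le p$. By Cauchy–Schwarz and (7) at $y=0$,
$$a=\int\frac{p'}p\,d\nu\le\int\sqrt{\frac{p'}p}\,d\nu\le\big(2ae^{-rT/64}\big)^{1/2}.\qquad∎$$

**Lemma 10.** *For $\gamma\in(0,1)$ there are $\kappa,\rho_0,\Lambda_0>0$ such that the following holds for $\rho\le\rho_0$ and $\Lambda\ge\Lambda_0$. Let $X_j$, $j\in B$, be i.i.d. unit vectors with $\operatorname{col}_\rho\le e^{-\Lambda/2}$, and let $\#B\le\exp(\Lambda^{2/5})$. Fix a contraction $Q$ and measurable functions $t_j$, and put $v_j=t_j(X_j)\in\mathbb C$. Then the event*
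$$|v|\le2,\qquad\|v\|_\infty\le\kappa,\qquad|QXv|^2\le\sum_j|v_j|^2|QX_j|^2-\gamma\tag{8}$$
*has probability at most $e^{-4\Lambda}$.*

*Proof.* We choose $r$ small in terms of $\gamma$, then $\kappa$ small in terms of $r$ and $\gamma$, and set $\rho_0=r^2/32$.

Replace $t_j$ by zero where $|t_j|>\kappa$, and round its real and imaginary parts toward zero to multiples of $\kappa/\#B$. On (8), this changes $v$ by at most $2\kappa$ in $\ell^1$, and $|QXv|\le2$. It thus suffices to bound (8) with $\gamma/2$ in place of $\gamma$, for functions taking at most $9(\#B)^2$ values.

For each value of $t_j$ with probability at least $e^{-\Lambda/8}$, apply Lemma 9 with $T=\Lambda/4$ to the conditional law of $X_j$, independently over $j$. Call $j$ *regular* if $v_j$ is such a value and its center satisfies $|y_j|\le r$. For large $\Lambda$, an index is irregular with probability at most $e^{-r\Lambda/300}/\#B$. Except with probability $e^{-5\Lambda}$, there are fewer than $J_0=\lceil1500/r\rceil$ irregular indices.

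Condition on $v$, the centers and the irregular vectors, and assume $|v|\le2$. For regular $j$, put $Z_j=v_jQ(X_j-y_j)$. These vectors are independent, and $QXv=b+\sum Z_j$ with $b$ fixed. Let $\gamma'=\gamma/10$ and $\lambda=6\Lambda/\gamma'$. For predictable vectors $u_j$ with $|u_j|\le5$, inequality (6) and the exponential maximal inequality give
$$\mathbb P\Big\{\max_k\Big|\sum_{j\le k}\operatorname{Re}\langle u_j,Z_j\rangle\Big|>\gamma'\Big\}\le2e^{-\lambda\gamma'+3200r\lambda^2/\Lambda}\le2e^{-5\Lambda}.$$
Here (6) applies because $5\lambda\kappa\le\Lambda/64$.

Write $Y_k=\sum_{j\le k}Z_j$. Use the last bound for $u_j=Y_{j-1}1_{\{|Y_{j-1}|\le5\}}$ and, if $b\ne0$, for $u_j=b/|b|$. Since
$$|Y_k|^2=\sum_{j\le k}|Z_j|^2+2\sum_{j\le k}\operatorname{Re}\langle Y_{j-1},Z_j\rangle$$
and $\sum|Z_j|^2\le16$, induction shows that the truncation never acts outside the exceptional event. Consequently,
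$$|QXv|^2\ge\sum|Z_j|^2-3\gamma'\ge\sum_{j\in B}|v_j|^2|QX_j|^2-8r-J_0\kappa^2-3\gamma'.$$
The loss is less than $\gamma/2$, and the total failure probability is at most $5e^{-5\Lambda}$. ∎

### C. Small families

For $v$ supported outside a set $F$, define the quadratic form
$$\mathcal E_F(v)=\min_{a\in\mathbb C^F}\big(|X(v+a)|^2+|a|^2\big)=|Q_FXv|^2,\qquad Q_F=(I+X_FX_F^*)^{-1/2}.$$
It decreases as $F$ grows, and $Q_F^2\succeq I-X_FX_F^*$.

**Proposition 11.** *For $\theta\in(0,1)$ there are $\rho_0,\Lambda_0>0$ such that the following holds for $\rho\le\rho_0$ and $\Lambda\ge\Lambda_0$. Let $F,L$ be disjoint, with $\#(F\cup L)\le\exp(\Lambda^{2/5})$. Fix the unit vectors indexed by $F$, and let those indexed by $L$ be i.i.d. with $\operatorname{col}_\rho\le e^{-\Lambda/2}$. Let $\mathcal B$ be the event that all rows of $H$ have norm at most $\rho$, and yet $\mathcal E_F(v)<(1-\theta)|v|^2$ for some $v\in\mathbb C^L$. Then $\mathbb P(\mathcal B)\le e^{-2\Lambda}$.*

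*Proof.* We shall turn $v$ into coefficients of the form allowed by Lemma 10. Fix a realization in $\mathcal B$. Until the last paragraph, probabilities refer only to auxiliary randomness.

Let $\Gamma$ be the matrix of $\mathcal E_F$ on $\mathbb C^L$, let $M=I-\Gamma$, and let $P$ be the positive part of $M$. Then $M\preceq I$, the diagonal of $M$ is nonnegative, and $\lambda_{\max}(M)>\theta$. For $S\subset L$, put
$$\Delta_S(y)=y^*P^3y-2|\Pi_SPy|^2.$$
For a matrix $y$, sum this expression over its columns.

*Step 1: a short list.* Let $q_0=\theta/200$. With probability $1/2$, take $S=\emptyset$. Otherwise, draw $q$ from the law $dq/q$ on $[q_0,eq_0]$ and let $S$ have density $q$. We construct a list $\mathcal Y$ of at most $e^\Lambda$ unit vectors, determined by $S$ and the vectors indexed by $F\cup S$, such that
$$\mathbb P\{\Delta_S(y)\ge c_1\text{ for some }y\in\mathcal Y\}\ge c_1,\qquad c_1=c_1(\theta)>0.\tag{9}$$

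Apply Lemma 8 to $W=f(M_S)$, where $f(\lambda)=e\,(4\lambda/(\theta q_0)-1)_+$. We can take $b=O_\theta(\Lambda^{2/5})$ and choose $\varphi$ so that $|w|=1$ whenever $|W|\ge e$. Let $\beta$ be small in terms of $\theta$, and let $p=\lceil6b/\beta^2\rceil$. The list consists of the normalized nonzero columns of $W$ and a $\beta^3/4$-net of the $p$-sparse unit vectors. Its size is $\exp(O_\theta(\Lambda^{4/5}))$.

If some $p$-sparse unit vector $y$ has $|Py|\ge\beta$, then $\Delta_\emptyset(y)\ge\beta^3$, and the net gives (9). Suppose instead that $\|P\Pi_U\|\le\beta$ whenever $\#U\le p$. Fix $q$ with $I_q(w)\le6b$; such values have probability at least $1/2$.

For a top unit eigenvector $u$ of $M$, the variable $u_S^*Mu_S-\theta q|u_S|^2/2$ is at most $1$ and has mean at least $\theta q^2/2$. When it is positive, $|w|=1$. Thus $\omega:=\mathbb E|w|^2\ge\theta q_0^2/2$.

Splitting the Fourier expansion at degree $p$ gives
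$$\mathbb E|Pw^\sharp|^2\le2\beta^2,\qquad\mathbb E|(Pw)^\sharp|^2\le2\beta^2.$$
Row $j$ of $Pw-(Pw)^\sharp$ does not depend on whether $j\in S$, so
$$\mathbb E|\Pi_SPw|^2\le q\,\mathbb E|Pw|^2+O(\beta).$$
With $t$ as in (5), put $a_k=q^2\,\mathbb E\operatorname{tr}t^*P^kt$. Then $a_0=q\omega$, and $a_k=\mathbb E\operatorname{tr}w^*P^kw+O(\beta)$ for $k=1,2,3$. By the choice of $f$,
$$\operatorname{tr}w^*Pw\ge\operatorname{tr}w^*Mw\ge\theta q|w|^2/11.$$
For small $\beta$ we obtain $a_1\ge\theta a_0/12$. Cauchy–Schwarz gives $a_3/a_2\ge a_2/a_1\ge a_1/a_0$, and hence
$$\mathbb E\Delta_S(w)\ge a_3-2qa_2-O(\beta)\ge(\theta/12-2q)(\theta/12)^2q\omega-O(\beta).$$
For small $\beta$, the right side exceeds a positive constant depending only on $\theta$. Since $\Delta_S(w)\le|w|^2\le1$, passing to a column proves (9).

*Step 2: predicting coordinates.* Fix $S,y$ with $\Delta_S(y)\ge c_1$. Put $F'=F\cup S$, $L'=L\setminus S$ and $z=\Pi_{L'}Py$. Then $|z|\le1$ and
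$$\mathcal E_{F'}(z)\le\mathcal E_F(Py)+|\Pi_SPy|^2=|z|^2-\Delta_S(y)\le|z|^2-c_1.\tag{10}$$
Moreover, $\|z\|_\infty\le2\rho$. Indeed, $Py=Mv$, where $v$ is the projection of $y$ onto the range of $P$. As $\mathcal E_F(v)\le1$, its minimizer $a$ satisfies $|a|\le1$, and $Mv=-\Pi_LH(v+a)$.

Assign the indices of $L'$ independently to sets $A,B,C$, with probabilities $1/2,1/4,1/4$. Given $\zeta>0$, we claim that for small $\rho$ there is a vector $t\in\mathbb C^{L'}$ with
$$\mathbb E|t-z|^2\le\zeta^2,\tag{11}$$
where $t_j$ is computed, by a fixed rule, from $y,S,A$ and the vectors indexed by $F'\cup A\cup\{j\}$.

By partial fractions and the Stone–Weierstrass theorem, the functions $(\lambda+\sigma)^{-1}$, $\sigma\ge3$, span a dense subspace of $C_0[0,\infty)$. Since $P=(I-\Gamma)_+$, it suffices to predict $(\Gamma+\sigma)^{-1}y$ on $L'$ with mean square error at most $\rho^2$.

By the Schur complement formula, this vector is the $L$-part of $u=(H+D)^{-1}y$, where $D$ is diagonal and equals $2$ on $F$ and $1+\sigma$ on $L$. Let $D'$ equal $D$ on $F'$ and $D/2$ on $L'$. Both $H+D$ and $H+D'$ dominate $I$; in particular $|u|\le1$. Let $\hat u(A)$ solve the system $(H+D')\hat u=y$ restricted to $F'\cup A$. For $u'=u_{F'}+2u_A$ we have, on $F'\cup A$,
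$$(H+D')u'=y+H(u'-u).$$
The coordinates of $u'-u$ on $L'$ are $\pm u_j$, with independent signs. Therefore
$$\mathbb E|\hat u-u'|^2\le\mathbb E|H(u'-u)|^2\le\rho^2.$$
The prediction $\hat u_j(A\cup j)/2$ does not depend on whether $j\in A$. Its mean square error summed over $L'$ is thus twice that summed over $A$, and is at most $\rho^2/2$. This proves (11).

*Step 3: conclusion.* By (10),
$$\mathbb E\,\mathcal E_{F'}(z_B)\le\tfrac1{16}\mathcal E_{F'}(z)+\tfrac3{16}|z|^2\le\mathbb E|z_B|^2-c_1/16.$$
Hence $\mathcal E_{F'}(z_B)\le|z_B|^2-c_1/32$ with probability at least $c_1/32$. The error $h=t-z$ does not depend on how $L'\setminus A$ is split into $B$ and $C$, so
$$\mathbb E\,\mathcal E_{F'\cup C}(h_B)\le\mathbb E\big(|X(h_B-h_C)|^2+|h_C|^2\big)\le2\zeta^2.$$
Except with probability $3\zeta$, both $|h|^2$ and $\mathcal E_{F'\cup C}(h_B)$ are at most $\zeta$. Also, $Q=Q_{F'\cup C}$ satisfies $|QX_j|^2\ge1-\rho^2$ for $j\in B$. Set $\gamma=c_1/128$, and take $\zeta$, and then $\rho$, sufficiently small. With probability at least $c_1/64$, the vector $v=t_B$ satisfies (8).

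Now restore the randomness of the vectors. Condition on $S,A,B,C$ and on all vectors outside $B$. This fixes $\mathcal Y$, $Q$ and, for each $y\in\mathcal Y$, the functions $X_j\mapsto t_j$. Lemma 10 and a union bound give $c_1^2\,\mathbb P(\mathcal B)/64\le e^{\Lambda}e^{-4\Lambda}$, which proves the proposition for large $\Lambda$. ∎

### D. Sparse combinations

We next localize a sparse vector to a neighborhood that can be found by inspecting only a small fraction of the sample. The proof combines IMS localization [15] with exponential shifts [16].

**Lemma 12.** *Consider at most $k$ unit vectors for which all rows of $H$ have norm at most $\rho$. Join two indices if $|H_{jl}|\ge\rho/k$, and let $O$ have density $q$. Let $d(i,j)$ be the least length of a path from $i$ to $j$ whose vertices, except possibly the last, lie in $O$. For each unit vector $z$ there are random vectors $z^{(i)}$, supported on $\{j:d(i,j)\le k^{1/4}\ln(2\sqrt k)\}$, such that*
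$$\sum_i|z^{(i)}_j|^2=|z_j|^2\quad\text{for all }j,\qquad\mathbb E\sum_i|Xz^{(i)}|^2\le|Xz|^2+O(\rho/\sqrt q).$$

*Proof.* Put $\ell=k^{1/4}$ and $a_i(j)=e^{-d(i,j)/\ell}$, so that $|a(j)|\ge1$. The vector with entries $(a_i(j)-1/(2\sqrt k))_+$ has norm at least $|a(j)|/2$. Let $\psi(j)$ be its normalization, and set $z_j^{(i)}=\psi_i(j)z_j$. Only the last inequality needs proof. We have
$$\sum_i|Xz^{(i)}|^2-|Xz|^2=-\sum_{j,l}e_{jl}H_{jl}\bar z_jz_l,\qquad e_{jl}=\tfrac12|\psi(j)-\psi(l)|^2\le1.\tag{12}$$
Nonadjacent pairs contribute at most $\rho$.

For adjacent $j,l$, let $m_i=\max\{a_i(j),a_i(l)\}$. Let $J$ be the set of $i$ for which $d(i,j)$ and $d(i,l)$ differ by at least $2$. Normalization gives
$$e_{jl}\le\frac{16|a(j)-a(l)|^2}{|m|^2}\le\frac{16}{\ell^2}+16\frac{|m_J|^2}{|m|^2}.$$
Take independent standard exponential variables $E_i$, and put $h(j)=\max_ia_i(j)^2/E_i$. Write $j\succ l$ if $j,l$ are adjacent and $h(j)>e^{2/\ell}h(l)$. The event that $m_i^2/E_i$ exceeds all the other ratios by a factor greater than $e^{2/\ell}$ has probability at least $e^{-2}m_i^2/|m|^2$. These events are disjoint, and for $i\in J$ each implies $j\succ l$ or $l\succ j$. Thus
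$$e_{jl}\le16/\sqrt k+16e^2\,\mathbb P\{j\succ l\text{ or }l\succ j\mid O\}.$$
The first term contributes at most $16\rho$ to (12), because $|H|\le\rho\sqrt k$.

We claim that $\mathbb E\#\{j:j\succ l\}\le1/q$. Fix the $E_i$ and the part of $O$ outside the neighbors of $l$. For each neighbor $j$, define $h'(j)\le h(j)$ using only paths with no nonfinal vertex adjacent to $l$. These values are now fixed. If $j\succ l$, then $h'(j)=h(j)$, since an optimal path through a nonfinal neighbor of $l$ would give $h(l)\ge h(j)$. On the other hand, every neighbor $j'\in O$ satisfies $h'(j')\le e^{2/\ell}h(l)$. In decreasing order of $h'$, all $j\succ l$ therefore precede the first neighbor belonging to $O$. This proves the claim.

Finally, Cauchy–Schwarz gives
$$\mathbb E\sum_{j\succ l}|H_{jl}z_jz_l|\le\rho\Big(\sum_l|z_l|^2\,\mathbb E\#\{j:j\succ l\}\Big)^{1/2}\le\rho/\sqrt q.\qquad∎$$

Now take $n$ i.i.d. unit vectors with law $\nu$, and a positive number $\alpha\ge n^2\operatorname{col}_\rho(\nu)$. Some vectors may be much more prone to collisions than others. To record this, define
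$$g(x)=n\,\nu\{x':|\langle x,x'\rangle|>\rho\}+\alpha/n,\qquad D_\Lambda=\{j:g(X_j)>e^{-\Lambda}\}.$$
By Markov's inequality,
$$\mathbb E\#D_\Lambda\le2\alpha e^\Lambda.\tag{13}$$

**Proposition 13.** *For $\theta\in(0,1)$ there are $\rho\in(0,1)$ and $\Lambda_0$ such that, with probability at least $\mathbb P\{R_n\le\rho\}-\alpha$,*
$$|Xz|^2+2|z_{D_\Lambda}|^2\ge(1-\theta)|z|^2\tag{14}$$
*for all integers $\Lambda\ge\Lambda_0$ and all $\Lambda^{3/2}$-sparse $z$.*

*Proof.* Let $O\subset[n]$ have density $\theta/16$, independently of the sample. For $i\in[n]$ and $\Lambda\ge\Lambda_0$, join indices when $|H_{jl}|\ge\rho\Lambda^{-3/2}$. Let $V$ be the set reached from $i$ by paths of length at most $2\Lambda^{3/8}\ln\Lambda$ with interior vertices in $O$. Put
$$L=V\setminus(O\cup\{i\}\cup D_\Lambda),\qquad F=V\setminus L.$$
If $R_n\le\rho$, all degrees are at most $\Lambda^3$, so $\#V\le\exp(\Lambda^{2/5})$ for large $\Lambda_0$. Call $(i,\Lambda)$ *bad* if $R_n\le\rho$, $i\in D_{\Lambda+1}$, and $\mathcal E_F(v)<(1-\theta/4)|v|^2$ for some $v\in\mathbb C^L$.

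Condition on $O$ and the vectors indexed by $O\cup\{i\}$. Any other index belongs to $L$ exactly when its vector lies in a fixed set $E\subset\{g\le e^{-\Lambda}\}$. There are two cases.

- Suppose $n\nu(E)\ge e^{-\Lambda/2}$. Given also $L$ and the vectors outside $L$, those in $L$ are i.i.d. with law $\nu(\cdot\mid E)$. This law has $\operatorname{col}_\rho\le e^{-\Lambda}/(n\nu(E))\le e^{-\Lambda/2}$, so Proposition 11 applies with $\theta/4$.
- Otherwise, $\mathbb P\{\#L\ge4\}\le e^{-2\Lambda}$. If $\#L\le3$ and $R_n\le\rho$, then $\mathcal E_F(v)\ge|Xv|^2-|X_F^*Xv|^2\ge(1-2\rho-3\rho^2)|v|^2$, so the pair is not bad.

In both cases the conditional probability of a bad pair is at most $e^{-2\Lambda}1_{\{i\in D_{\Lambda+1}\}}$. By (13), for large $\Lambda_0$,
$$\mathbb P\{\text{some pair is bad}\}\le\sum_{\Lambda\ge\Lambda_0}2\alpha e^{1-\Lambda}\le\theta\alpha/4.\tag{15}$$

Conversely, fix a sample with $R_n\le\rho$ for which a unit vector $z$ violates (14) at $\Lambda'$. Put $\Phi(u)=|Xu|^2+2|u_{D_{\Lambda'}\cup O}|^2$. Apply Lemma 12 on the support of $z$, with $k=(\Lambda')^{3/2}$. For small $\rho$,
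$$\mathbb E\sum_i\Phi(z^{(i)})\le1-3\theta/4.$$
By Markov's inequality, with probability at least $\theta/4$ some piece satisfies $\Phi(z^{(i)})<(1-\theta/2)|z^{(i)}|^2$. Its support $T$ is not a singleton, so $i\in O$. Any two points of $T$ are therefore joined by a path of length at most $2(\Lambda')^{3/8}\ln\Lambda'$ with interior in $O$.

Let $i_0$ maximize $g(X_j)$ over $j\in T$, and let $\Lambda\ge\Lambda'$ be minimal with $i_0\in D_{\Lambda+1}$. Then $T\cap D_\Lambda=T\cap D_{\Lambda'}$, and $T$ lies in the set $V$ associated with $(i_0,\Lambda)$. Let $u$ minimize $\Phi$ on the unit sphere of $\mathbb C^T$. Its eigenvalue equation gives $|u_{i_0}|\le2\rho/\theta$. Hence, for small $\rho$,
$$|Xu|^2+2|u_F|^2<1-\theta/4,$$
which implies $\mathcal E_F(u_L)<(1-\theta/4)|u_L|^2$. Thus $(i_0,\Lambda)$ is bad. Comparison with (15) completes the proof. ∎

### E. From sparse combinations to all combinations

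*Proof of Theorem 3.* Put $\theta=\varepsilon/3$, $q_0=\theta^2/2000$ and $n=\lceil2m/q_0\rceil$. Take $\rho,\Lambda_0$ from Proposition 13. We shall choose $\Lambda_*\ge\Lambda_0$, then $\alpha$, and finally $c$.

*The enlarged sample.* Partition $[n]$ into $\ell=O(1/q_0)$ blocks of size at most $m/2$. Applying (4) to unions of two blocks gives $\mathbb P\{R_n>c\sqrt\ell\}\le\ell^2c$. For small $c$ we also have $n\|\Sigma\|\le\rho^2$. Hence each set $\{x':|\langle x,x'\rangle|>\rho\}$, with $|x|=1$, has measure at most $1/n$. The number $Z$ of pairs with $|H_{jl}|>\rho$ thus satisfies $\mathbb EZ^2\le(\mathbb EZ)^2+3\mathbb EZ$, and
$$\mathbb P\{R_n>\rho\}\ge\mathbb P\{Z>0\}\ge\frac{\mathbb EZ}{\mathbb EZ+3}.$$
For any prescribed $\alpha>0$, a small $c$ therefore ensures both $\mathbb P\{R_n>\rho\}\le\alpha$ and $n^2\operatorname{col}_\rho(\nu)\le4\mathbb EZ\le\alpha$. The event $\mathcal G$ of Proposition 13 then has probability at least $1-2\alpha$.

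*Test matrices.* Draw $q$ from $dq/q$ on $[q_0,eq_0]$, and let $S\subset[n]$ have density $q$. Put
$$W=f(G_S),\qquad f(\lambda)=(e/\theta)(1-2\theta-\lambda)_+.$$
For integers $h\ge0$, let $\varphi_h(u)=(1-\operatorname{dist}(u,[2^h,2^{h+1}]))_+$. Let $w_h$ be the matrix given by Lemma 8, with $b=2^{h+2}$. Then $\sum_h|w_h|^2\le3$, and this sum is at least $1$ if $\lambda_{\min}(G_S)\le1-\varepsilon$. Since $\mathbb P\{\#S\ge m\}\ge1/2$, interlacing gives
$$\Omega:=\sum_h\mathbb E|w_h|^2\ge\tfrac12\mathbb P\{\lambda_{\min}(G_m)\le1-\varepsilon\}.\tag{16}$$
Here the expectation includes the sample, $q$ and $S$. We estimate $\sum_h\mathbb E|Xw_h^\sharp|^2$ in two ways.

*Upper bound.* Fix $q$ and $w=w_h$. The choice of $f$ gives $|Xw|^2\le(1-2\theta)|w|^2$, and (5) gives
$$Xw^\sharp=(1-q)Xw-q\sum_{j\notin S}X_jt_j .$$
Given $S$ and its vectors, each row $t_j$, $j\notin S$, is a function of $X_j$ alone. Independence and Cauchy–Schwarz yield, conditionally,
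$$\mathbb E\Big|\sum_{j\notin S}X_jt_j\Big|^2\le\sum_{j\notin S}\mathbb E|t_j|^2+\Big|\sum_{j\notin S}\mathbb EX_jt_j\Big|^2\le(1+n\|\Sigma\|)\sum_{j\notin S}\mathbb E|t_j|^2 .$$
Using (5) again,
$$\sum_h\mathbb E|Xw_h^\sharp|^2\le\big(\sqrt{1-2\theta}+\sqrt{2eq_0}\big)^2\Omega\le(1-7\theta/4)\Omega.\tag{17}$$

*Lower bound.* Put $\Lambda(h)=\lceil\Lambda_*2^{3h/4}\rceil$. Fix $q$ and a sample in $\mathcal G$. Apply (14) to the columns of every Fourier coefficient of $w_h^\sharp$ of degree at most $\Lambda(h)^{3/2}$. Parseval's identity and (5) give
$$\mathbb E_S|Xw_h^\sharp|^2\ge(1-\theta)(1-q)\,\mathbb E_S|w_h|^2-\frac{I_q(w_h)}{\Lambda(h)^{3/2}}-2\,\mathbb E_S|\Pi_{D_{\Lambda(h)}}w_h|^2 .$$
Each row of $W$ has norm at most $e/\theta$, and $|W|\ge e^{2^h-1}$ whenever $w_h\ne0$. We average and sum over $h$, using Lemma 8 and (13):
$$\sum_h\mathbb E|Xw_h^\sharp|^2\ge(1-5\theta/4)\Omega-6\alpha-\sum_h\frac{12\cdot2^h}{\Lambda(h)^{3/2}}-\frac{4e^4\alpha}{\theta^2}\sum_he^{\Lambda(h)-2^{h+1}}.\tag{18}$$
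The first series is $O(\Lambda_*^{-3/2})$. The second converges for every fixed $\Lambda_*$. Combining (17) and (18),
$$\theta\Omega/2\le O(\Lambda_*^{-3/2})+C(\theta,\Lambda_*)\,\alpha.$$
Choosing $\Lambda_*$ large and then $\alpha$ small gives $\Omega\le\varepsilon/2$. All these choices depend only on $\varepsilon$, and (16) proves the theorem. ∎

## References

[1] S. Brugiapaglia, B. Adcock, and R. K. Archibald, "Recovery guarantees for compressed sensing with unknown errors," arXiv:1702.04424, 2017.

[2] S. Brugiapaglia and B. Adcock, "Robustness to unknown error in sparse regularization," *IEEE Trans. Inf. Theory*, vol. 64, 2018. Numbering as in arXiv:1705.10299.

[3] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[4] C. Kaushik, J. Romberg, and V. Muthukumar, "A general technique for approximating high-dimensional empirical kernel matrices," arXiv:2511.03892, 2025.

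[5] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[6] S. Chrétien and S. Darses, "Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality," *Statist. Probab. Lett.*, vol. 82, 2012.

[7] D. Barzilai and O. Shamir, "Generalization in kernel regression under realistic assumptions," arXiv:2312.15995, 2023.

[8] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[9] P. Yaskov, "Lower bounds on the smallest eigenvalue of a sample covariance matrix," *Electron. Commun. Probab.*, vol. 19, 2014.

[10] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, vol. 53, 2021. Numbering as in arXiv:2005.06994.

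[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] E. Friedgut, with an appendix by J. Bourgain, "Sharp thresholds of graph properties, and the $k$-SAT problem," *J. Amer. Math. Soc.*, vol. 12, 1999.

[13] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[14] B. G. Lindsay, "The geometry of mixture likelihoods: a general theory," *Ann. Statist.*, vol. 11, 1983.

[15] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[16] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. SPAA*, 2013.
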